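# Sharp Limits to Compositional Selection in Landmark Analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment changes who reaches a landmark time, so a residual-life contrast among survivors mixes efficacy with selection. We determine how much selection is possible when patient heterogeneity is unrestricted and each patient's hazard ratio lies between $\theta$ and 1. The treated survivors are then within an explicit Rényi divergence of the always-survivors. This gives sharp bounds on the principal survivor quantile contrast, ranging from point identification to the classical trimming bounds. We next ask which pairs of survival curves such populations can produce. They are exactly the pairs produced by one constant individual hazard ratio $\theta$. We find two explicit inequalities that must hold at every landmark. For non-crossing curves they are also sufficient whenever the ratio of event densities has at most one turning point, as under waning, delayed onset or late reversal. They give the sharp identified set for $\theta$ and decide when a reversal implies harm. For curves with more turning points we give an exact but less explicit criterion.

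**Keywords:** Depletion of susceptibles; Partial identification; Principal stratification; Quantile residual life

## 1 Introduction

A treatment benefit often shrinks as follow-up lengthens, and sometimes it reverses. The treatment may have stopped working or begun to do harm. It may instead have kept frail patients alive, who then worsen the prognosis of the treated survivors. The second explanation is well known (Vaupel and Yashin, 1985; Hernán, 2010; Aalen et al., 2015), but it is rarely clear how much it can explain.

Hong et al. (2026) express this problem through quantiles of residual lifetime. Their observed survivor quantile contrast (OSQC) compares those who reach a landmark in each arm. Their principal survivor quantile contrast (PSQC) concerns those who would reach it in both. They identify the PSQC under monotonicity and principal ignorability, which requires measured covariates to account for all prognostically relevant selection. Their tamoxifen analysis finds a benefit that declines over five landmarks. This raises two questions. How far apart can the two contrasts be when the relevant covariates are unmeasured? Which patterns across landmarks can selection produce?

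For the first question, trimming bounds use monotonicity alone (Zhang and Rubin, 2003; Imai, 2008). Sensitivity analyses narrow them by limiting the outcome differences between principal strata (Ding and Lu, 2017; Chen et al., 2026; Park et al., 2026). For the second, most work posits a structured frailty model (Elbers and Ridder, 1982; Martinussen et al., 2020; Post et al., 2022). Without such structure, Musta and Mooij (2025) show by example that waning need not be detectable, and Liu (2026) derives identified sets for the mean individual hazard. We know of no earlier characterization of the curves that a given individual hazard ratio can generate under arbitrary heterogeneity.

We address both questions by limiting the individual treatment effect and leaving heterogeneity free. A treatment of limited efficacy can make a group much more common among survivors only if most of that group has already died. Strong selection therefore uses up many patients. Counting them yields sharp bounds on the PSQC and a necessary condition at each landmark. Our main result is that these landmark conditions are also sufficient for all curves whose density ratio turns at most once.

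Section 2 sets out the model. Section 3 treats the PSQC at one landmark, and Section 4 treats all landmarks jointly. Section 5 gives numerical examples and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal framework for latent selection

### 2.1 Setup and target estimands

Let $T_0,T_1\in(0,\infty]$ be the potential event times under control and treatment. Write $F_a$ for the law of $T_a$ and $S_a(t)=P(T_a>t)$, so that $S_a(\infty)=0$. Times beyond the end of follow-up are recorded as $\infty$. Grouped data are covered by rounding times up to the next landmark. The two curves are identified under consistency, positivity, exchangeability and conditionally independent censoring, and we treat them as known.

Let $q_a(\tau;t_0)$ be the $\tau$-quantile of $T_a-t_0$ given $T_a>t_0$. Let $q_a^{PS}(\tau;t_0)$ be the same quantile among always-survivors, for whom $\min(T_0,T_1)>t_0$. The OSQC and PSQC are
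$$
\delta(\tau;t_0)=q_1(\tau;t_0)-q_0(\tau;t_0),\qquad 
\delta^{PS}(\tau;t_0)=q_1^{PS}(\tau;t_0)-q_0^{PS}(\tau;t_0).
$$

We suppose that the density ratio $r=dF_1/dF_0$ exists. In continuous time, $r$ is the population hazard ratio multiplied by $S_1/S_0$. Define $H$ on $[0,1]$ by $H\{S_0(t)\}=S_1(t)$, with linear interpolation across jumps. Then $H$ is absolutely continuous, and its slope is $r$ at the corresponding time.

### 2.2 Assumptions

Fix $\theta\in(0,1)$ and a horizon $\bar t\le\infty$, and put
$$
p=1/(1-\theta).
$$
Let $U$ collect patient characteristics, measured or not, and write $S_a(t\mid U)=P(T_a>t\mid U)$. The following are required for almost every $U$ and all finite $0\le s<t\le\bar t$.

**Assumption 1 (Monotonicity).** $T_0>t$ implies $T_1>t$.

**Assumption 2 (Latent principal ignorability).** Given $U$ and $T_1>t$, the event $\{T_0>t\}$ is independent of $T_1$.

**Assumption 3 (Limited efficacy).** If $S_0(s\mid U)>0$, then
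$$
\frac{S_1(t\mid U)}{S_1(s\mid U)}\le\left\{\frac{S_0(t\mid U)}{S_0(s\mid U)}\right\}^{\theta}.
$$

We call this model $\mathcal M(\theta,\bar t)$. Assumptions 1 and 2 are those of Hong et al. (2026), imposed at each landmark with $U$ in place of the measured covariates. Assumption 2 alone has no content, since one may take $U=(T_0,T_1)$. The restriction is that the same $U$ satisfies Assumption 3.

By Lemma 1, the assumptions imply
$$
\frac{S_0(t\mid U)}{S_0(s\mid U)}\le
\frac{S_1(t\mid U)}{S_1(s\mid U)}\le
\left\{\frac{S_0(t\mid U)}{S_0(s\mid U)}\right\}^{\theta}. \tag{1}
$$
When individual hazards exist, (1) says that their ratio lies in $[\theta,1]$. It may vary over time and between patients. The individual control curves are unrestricted. For a harmful exposure, interchange the arms.

## 3 Identification of the Principal Survivor Quantile Contrast

Fix $t_0>0$ with $S_0(t_0)>0$, and define the selection weight
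$$
w(t)=P(T_0>t_0\mid T_1=t),\qquad t>t_0.
$$
Under monotonicity, $q_0^{PS}=q_0$, and $T_1$ has law $w\,dF_1/S_0(t_0)$ among always-survivors. It therefore suffices to find the possible weights. Let
$$
h(x)=\{(1-\theta)x^{1-p}+\theta x-1\}I(x>1),
$$
which is nonnegative and convex. Integrals in this section are over $(t_0,\infty]$.

**Theorem 1 (Identified set for the selection weight).**

*(a) Under $\mathcal M(\theta,t_0)$,*
$$
0<w\le1\quad F_1\text{-a.e.},\qquad \int w\,dF_1=S_0(t_0), \tag{2}
$$
$$
\int w^{1-p}\,dF_1\le1, \tag{3}
$$
*and, for all $0<\omega\le1$ and $0\le t\le t_0$,*
$$
\int h(w/\omega)\,dF_1\le(1-\theta)\omega^{p-1}+\frac{\theta S_0(t)}{\omega}-S_1(t). \tag{4}
$$

*(b) If $r$ is nondecreasing on $(0,t_0]$, every $w$ satisfying (2)–(4) arises from a population in $\mathcal M(\theta,t_0)$ with curves $S_0,S_1$.*

*(c) For any shape of $r$, every $w$ satisfying (2)–(3) arises from a population in $\mathcal M(\theta,t_0)$ whose curves equal $S_0,S_1$ on $[t_0,\infty]$.*

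The condition in (b) holds when the population hazard ratio is nondecreasing and at most one before $t_0$. Part (c) covers an analysis that uses survival to the landmark but ignores the timing of earlier events.

Write $\Lambda_a=-\log S_a$. Let $P_{OS}$ and $P_{AS}$ be the laws of $T_1-t_0$ among treated survivors and always-survivors. Then (3) reads
$$
\frac1{p-1}\log\int\left(\frac{dP_{OS}}{dP_{AS}}\right)^{p-1}dP_{OS}
\;\le\;\frac{\Lambda_1(t_0)}{\theta}-\Lambda_0(t_0). \tag{5}
$$
The left side is the Rényi divergence of order $p$. Divergence neighborhoods are usually postulated in sensitivity analysis (Jin et al., 2022). Here the divergence and its radius both follow from the efficacy limit and the data.

To pass to quantiles, put $\pi=S_0(t_0)/S_1(t_0)$. For $0<\alpha<1$, let $w_\alpha$ equal $\pi\tau/\alpha$ up to time $t_0+q_1(\alpha;t_0)$, and $\pi(1-\tau)/(1-\alpha)$ afterwards.

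**Corollary 1 (Sharp bounds on the PSQC).** *Assume $\mathcal M(\theta,t_0)$. Suppose the treated residual-life CDF is continuous and strictly increasing until it reaches $1-(1-\tau)\pi$, at a finite time. Then*
$$
q_1(\alpha_-;t_0)-q_0(\tau;t_0)\le\delta^{PS}(\tau;t_0)\le q_1(\alpha_+;t_0)-q_0(\tau;t_0),
$$
*where $[\alpha_-,\alpha_+]$ is the set of $\alpha\in[\tau\pi,\,1-(1-\tau)\pi]$ satisfying*
$$
\frac{\alpha^p}{\tau^{p-1}}+\frac{(1-\alpha)^p}{(1-\tau)^{p-1}}
\le\frac{S_0(t_0)^{p-1}}{S_1(t_0)^p}. \tag{6}
$$
*This interval is the identified set given the curves on $[t_0,\infty]$. Under the condition of Theorem 1(b), the identified set given the entire curves is obtained by also requiring $w_\alpha$ to satisfy (4).*

Each bound is an OSQC with a shifted quantile level in the treated arm. If $\theta=\Lambda_1(t_0)/\Lambda_0(t_0)$, the radius in (5) is zero and $\delta^{PS}=\delta$. If $S_1(t_0)<1$ and $\theta$ is small, (6) is inactive and the trimming bounds remain.

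## 4 Selection Across Landmarks

### 4.1 Constant and changing individual effects

The explanation by selection alone says that every patient has the same hazard ratio $\theta$ at all times. Equivalently, there is a random survival function $V$ with
$$
S_0(t)=E(V_t),\qquad S_1(t)=E(V_t^\theta)\qquad\text{for all }t. \tag{7}
$$
We allow $V$ to jump. At any finite set of landmarks, linear interpolation of $V$ gives the same probabilities with absolutely continuous individual curves.

**Theorem 2 (Equivalence of explanations).** *The following are equivalent.*

1. *The curves arise from a population in $\mathcal M(\theta,\infty)$.*
2. *They are averages of individual curves satisfying (1) for all $s<t$.*
3. *They have the representation (7).*

*In (7), the individual curves may be taken to be ordered by a scalar frailty. The compatible values of $\theta$ form a set $\{\theta\in(0,1):\theta\le\theta^*\}$, for some $\theta^*\in[0,1]$.*

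Thus $\theta^*$ is the weakest constant individual effect that explains the curves. Also, $1-\theta^*$ is the sharp lower bound on the greatest individual efficacy if treatment never raises anyone's hazard.

Taking $U$ constant shows that a population hazard ratio within $[\theta,1]$ is always compatible with (7). In particular, a ratio that rises from $\theta$ towards one cannot establish waning.

### 4.2 Landmark budgets

Suppose $S_1\ge S_0$. For a landmark $t$, let $r_t^+$ and $r_t^-$ be the nonincreasing regressions of $r$ on $(t,\infty]$ and $(0,t]$, weighted by $F_0$ (Robertson et al., 1988). These are the slopes of the greatest convex minorants of $H$ on $[0,S_0(t)]$ and $[S_0(t),1]$, read as functions of time. They satisfy $r_t^+\ge1$ and $r_t^-\le1$.

For $\theta<\sigma\le1$, let $\psi_\theta(\sigma)=1/(1-v)$, where $v\in[0,1)$ solves $(1-v^\theta)/(1-v)=\sigma$. Put $\psi_\theta(\sigma)=\infty$ for $\sigma\le\theta$. Define the forward and backward *budgets*
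$$
B_\theta^+(t)=\int_{(t,\infty]}(r_t^+)^p\,dF_0,\qquad
B_\theta^-(t)=\int_{(0,t]}\psi_\theta(r_t^-)\,dF_0.
$$

**Theorem 3 (Landmark criterion).**

*(a) If $\theta\le\theta^*$, then $S_1\ge S_0$, and both budgets are at most one for every $t\in[0,\infty]$.*

*(b) Suppose $S_1\ge S_0$, and $r$ is nondecreasing on $(0,t^*]$ and nonincreasing afterwards, for some $t^*\in[0,\infty]$. Then*
$$
\theta\le\theta^*\iff\sup_t B_\theta^+(t)\le1.
$$

*(c) Suppose $S_1\ge S_0$, and $r$ is nonincreasing on $(0,t^*]$ and nondecreasing afterwards. Then*
$$
\theta\le\theta^*\iff\sup_t B_\theta^-(t)\le1.
$$

Part (b) describes waning followed by a rebound. Part (c) describes delayed onset followed by waning. With two landmarks there are only three time intervals, so one of the two shapes always applies.

The budgets count patients. A patient with $V_t=v$ has remaining event probabilities $v$ and $v^\theta$, in ratio $\sigma=v^{\theta-1}$. Supplying one unit of control events at that ratio takes $1/v=\sigma^p$ patients. Within one patient the density ratio can only rise, so a falling ratio calls for different patients at different times. Their total mass cannot exceed one.

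If $\delta(\tau;t)\ge0$ for every $\tau$, then $r_t^+$ is constant. The forward condition then reduces to Jensen's inequality, $S_1(t)\le S_0(t)^\theta$. A negative OSQC at any level makes the condition strictly stronger.

**Corollary 2 (Identification at a binding landmark).** *Under $\mathcal M(\theta,\infty)$, if $B_\theta^+(t_0)=1$, then $w=1/r_{t_0}^+$, $F_1$-almost everywhere. Hence $\delta^{PS}(\tau;t_0)$ is identified for every $\tau$.*

### 4.3 Curves of other shapes

**Theorem 4 (General shapes).**

*(a) Suppose $S_1\ge S_0$ and $m\le r\le M$, where $0<m<1<M<\infty$. Then*
$$
\theta^*\ge1-\frac{\log M}{\log\{(M-m)/(1-m)\}}>0.
$$
*Equality holds if $r$ takes only the values $m$ and $M$.*

*(b) Suppose $r$ is monotone on each $(s_{j-1},s_j]$, where $0=s_0<\dots<s_J=\infty$. Then $\theta\le\theta^*$ if and only if there are nondecreasing functions $1=v_0\ge\dots\ge v_J=0$ on $(0,1)$, with $\int v_j=S_0(s_j)$ and $\int v_j^\theta=S_1(s_j)$, such that for all $j$ and $y\in[0,1]$:*

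- *if $r$ is nondecreasing on $(s_{j-1},s_j]$, then $H(\int v)\le\int v^\theta$ for $v=(v_j\vee y)\wedge v_{j-1}$;*
- *otherwise, $H(\int v)\ge\int v^\theta$ for $v=v_jI_{(0,y]}+v_{j-1}I_{(y,1)}$.*

By (a), a strong enough constant benefit explains any non-crossing curves whose density ratio is bounded away from zero and infinity. Some restriction such as Assumption 3 is therefore needed before such curves can demonstrate harm. Part (b) reduces the problem to the distributions of individual survival at the turning points.

## 5 Numerical Illustration

The following probabilities are hypothetical.

### 5.1 Bounds at one landmark

Let $S_0(t_0)=0.5$, $S_1(t_0)=0.7$ and $\tau=0.3$. Trimming gives $\alpha\in[0.214,0.500]$. For $\theta=1/2$, condition (6) becomes
$$
(\alpha-\tau)^2\le\tau(1-\tau)\{S_0(t_0)/S_1(t_0)^2-1\},
$$
so $\alpha\in[0.235,0.365]$. The gain depends on $\theta$ being near the cumulative hazard ratio, here $0.515$. At $\theta=0.4$, condition (6) is already inactive.

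### 5.2 A late reversal

Two landmarks divide follow-up as follows.

| | Early event | Intermediate event | Survives both |
|---|---|---|---|
| Control | 0.10 | 0.02 | 0.88 |
| Treatment | 0.06 | 0.05 | 0.89 |

The curves do not cross, and Jensen's inequality allows $\theta$ up to $0.587$. At the first landmark, however,
$$
B_{1/2}^+=0.05^2/0.02+0.89^2/0.88\approx1.025>1.
$$
If treatment can at most halve a hazard, it must therefore raise someone's hazard. Theorem 3(b) gives $\theta^*\approx0.44$, and at that value selection explains the table exactly.

### 5.3 Limits of simpler criteria

No fixed number of landmarks suffices. Take $J\ge2$ landmarks, with control interval probabilities $a_0,\dots,a_J>0$ and ratios $0<r_0<1<r_J<\dots<r_1$. By Theorem 3(b), $\theta^*$ solves $\sum_{j\ge1}a_jr_j^p=1$. Deleting any landmark leaves a table of the same type with a strictly smaller sum. For $\theta$ just above $\theta^*$, every proper subset of landmarks is therefore compatible with (7), while the full set is not.

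The budgets are not sufficient with two turning points. Take control probabilities $(0.40,0.15,0.05,0.40)$, treated probabilities $(0.40,0.09,0.11,0.40)$ and $\theta=1/2$. At the three landmarks, the forward budgets are $0.6,0.642,0.4$ and the backward budgets are $0.4,0.67,0.6$.

Yet the curves meet at the first and third landmarks, which forces $V\in\{0,1\}$ there. The patients who change between these times have mass $0.2$. At the second landmark they must contribute $0.05$ to $E(V)$ and $0.11$ to $E(V^{1/2})$. This is impossible, since $\sqrt{0.2\times0.05}=0.10$.

## 6 Discussion

A limit on individual efficacy restricts selection without any model for frailty. At one landmark it bounds the gap between the OSQC and the PSQC. Across landmarks it makes the explanation by depletion of susceptibles testable, and Theorem 3 gives all its implications for curves with one turning point. Since Lemma 4 allows a general concave effect, the same argument applies to a constant individual odds ratio.

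Several limitations remain. The value of $\theta$ must be credible at the level of detail where Assumption 2 holds, and the data bound it only from above. Our extremal populations can contain patients at nearly certain risk, so knowledge that excludes them could tighten the results. We have no closed form for $\theta^*$ in general once $r$ turns twice.

Finally, these are identification results. They can be applied within strata of measured covariates. Taking the union of the identified sets over a simultaneous confidence band for $(S_0,S_1)$ preserves its coverage, but we have not studied efficient inference.

## A Preliminary Lemmas

**Lemma 1 (Individual curves).**

*(a) Assumptions 1–3 imply (1).*

*(b) Under (1), $S_0(t\mid U)=L_tV_t$ and $S_1(t\mid U)=L_tV_t^\theta$ for $t\le\bar t$, where $L$ and $V$ are survival functions determined by $U$.*

*(c) Given a random survival function $V$, let $T_1$ and $T^\dagger$ be conditionally independent with survival functions $V^\theta$ and $V^{1-\theta}$. Then $T_0=\min(T_1,T^\dagger)$ has conditional survival function $V$, and Assumptions 1–3 hold with $U=V$.*

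The coupling in (c) is the independent competing cause model familiar from the probability of causation (Robins and Greenland, 1989).

*Proof.* By Assumptions 1 and 2,
$$
S_0(t\mid U)\le P(T_0>s,T_1>t\mid U)=S_1(t\mid U)\frac{S_0(s\mid U)}{S_1(s\mid U)}.
$$
With Assumption 3, this proves (a).

Taking $s=0$ in (1) shows that the individual curves vanish together. While they are positive, set
$$
V_t=\left\{\frac{S_0(t\mid U)}{S_1(t\mid U)}\right\}^p,\qquad
L_t=\left\{\frac{S_1(t\mid U)}{S_0(t\mid U)^\theta}\right\}^p,
$$
and set both to zero afterwards. They are right-continuous, start at one, and are nonincreasing by (1). This proves (b).

For (c), on $\{T_1>t\}$ the event $\{T_0>t\}$ equals $\{T^\dagger>t\}$, which gives Assumption 2. The other claims are immediate. ∎

Let $\gamma$ be continuous and strictly concave on $[0,1]$, differentiable inside, with $\gamma(0)=\gamma(1)=0$. A *chain* on $[a,b]$ is a stochastically nondecreasing family $(\mu_u)_{a\le u\le b}$ of laws on $[0,1]$ in which $\mu_u$ has mean $u$. Its *profile* is $u\mapsto\int\gamma\,d\mu_u$.

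The Wasserstein distance between $\mu_u$ and $\mu_{u'}$ is $|u-u'|$, so profiles are continuous. By the Arzelà–Ascoli theorem, every sequence of chains has a uniformly convergent subsequence. The limit is a chain, because means and stochastic order are preserved.

**Lemma 2 (Curves and chains).** *Take $\gamma(v)=v^\theta-v$. Representation (7) holds for $t\le\bar t$ if and only if $H(u)-u$ is the profile of a chain on $[S_0(\bar t),1]$. Given the chain, one may take $V_t=\mu_{S_0(t)}^{-1}(\xi)$ almost surely for each $t$, with one uniform variable $\xi$.*

*Proof.* Given $V$, set $V_\infty=0$. Assign the law of $V_t$ to $u=S_0(t)$ and that of $V_{t-}$ to $u=S_0(t-)$. This is unambiguous, since stochastically ordered laws with equal means coincide. Across each jump of $S_0$, mix the two end laws linearly. The result is a chain with the required profile.

Conversely, the stated quantile process is nonincreasing in $t$, nondecreasing in $\xi$, and satisfies (7). Replace it by its right limits for $t<\bar t$. Since $S_0$ is right-continuous, this changes each $V_t$ only on a null set. ∎

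The next lemma uses the device of cutting by lines, as in Chacon and Walsh (1976).

**Lemma 3 (Pooling).** *Let a chain on $[a,b]$ have profile $G$. Let $D$ be continuous and equal to $G$ at $a$ and $b$. If $D$ is concave and $D\le G$, or convex and $D\ge G$, then $D$ is the profile of a chain with the same end laws.*

*Proof.* In the concave case, take an affine $\ell\ge D$. The open set $\{G>\ell\}$ contains neither endpoint. On each of its component intervals, replace the chain by linear mixtures of the laws at the two ends. This gives a chain with profile $\min(G,\ell)$.

Repeat with supporting lines of $D$ at a dense sequence of interior points. The profiles converge to $D$, and a subsequential limit of the chains proves the claim. In the convex case, use $\ell\le D$ and $\max(G,\ell)$. ∎

## B Proof of Theorem 1 and Corollary 1: Identification of the PSQC

For $0<\omega\le1$, define
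$$
\phi_\omega(v)=(1-\theta)\omega^{p-1}+\theta v/\omega-v^\theta.
$$
This function is convex with minimum zero at $\omega^p$. Since $p\theta=p-1$,
$$
v^\theta h(v^{1-\theta}/\omega)=\phi_\omega(v\vee\omega^p). \tag{8}
$$
The right side is nondecreasing in $v$ and at most $\phi_\omega(v)$.

**Step 1: Necessity.** Take $L,V$ from Lemma 1(b). On $\{T_1>t_0\}$, Assumptions 1 and 2 give
$$
P(T_0>t_0\mid U,T_1)=V_{t_0}^{1-\theta}>0.
$$
Thus $w(T_1)=E(V_{t_0}^{1-\theta}\mid T_1)$, and (2) follows. For nonnegative convex $f$, Jensen's inequality gives
$$
\int f(w)\,dF_1\le E\{L_{t_0}V_{t_0}^\theta f(V_{t_0}^{1-\theta});\,V_{t_0}>0\}.
$$
For $f(x)=x^{1-p}$, the right side is at most $E(L_{t_0})\le1$, which proves (3).

For $f(x)=h(x/\omega)$ and $t\le t_0$, identity (8) and the monotonicity of $L,V$ bound the right side by $E\{L_t\phi_\omega(V_t)\}$. Since $L_t\le1$, this proves (4).

**Step 2: The population at the landmark.** Let $w$ satisfy (2)–(3). Draw $T'$ from the subprobability measure $w^{1-p}dF_1$ on $(t_0,\infty]$ and set $Z=w(T')^p$. With the remaining probability, set $Z=0$ and $T'=\infty$. For Borel $B\subset(t_0,\infty]$,
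$$
E(Z^\theta;T'\in B)=F_1(B),\qquad E(Z;T'\in B)=\int_Bw\,dF_1. \tag{9}
$$
By (8), the left side of (4) equals $E\{\phi_\omega(Z\vee\omega^p)\}$.

**Step 3: The population before the landmark.** Suppose also that (4) holds and $r$ is nondecreasing on $(0,t_0]$. The laws of $Z\vee y$, $0\le y\le1$, indexed by their means, form a chain on $[S_0(t_0),1]$.

By continuity and linear interpolation, (4) remains true with $(S_0(t),S_1(t))$ replaced by $(u,H(u))$ for any $u$ in this interval. For $y>0$, take $\omega^p=y$ and $u=E(Z\vee y)$. Cancelling common terms gives
$$
H(u)\le E\{(Z\vee y)^\theta\}.
$$
Equality holds at both ends of the interval, and $H$ is concave on it. Lemmas 3 and 2 give a process $V$ satisfying (7) up to $t_0$. Taking $\xi$ to be the randomized rank of $Z$ ensures $V_{t_0}=Z$.

**Step 4: Potential event times.** Put $U=(\xi,T')$ and use the coupling of Lemma 1(c) up to $t_0$. If $T_1>t_0$, set $T_1=T'$. If $T_0>t_0$, draw it independently from $F_0$ conditioned on $(t_0,\infty]$. The assumptions hold up to $t_0$. By (9), the curves are $S_0,S_1$ and the weight is $w$. This proves (b).

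For (c), move all earlier events to time $t_0$, so that $r$ is constant on $(0,t_0]$. The right side of (4) is then $\phi_\omega(1)$ for $t<t_0$ and $E\{\phi_\omega(Z)\}$ for $t=t_0$. Both are at least $E\{\phi_\omega(Z\vee\omega^p)\}$. Hence (4) holds and (b) applies.

**Step 5: Quantiles.** By (2) and the hypothesis of Corollary 1, the always-survivor CDF reaches $\tau$ in a range where it is continuous and strictly increasing. Thus $q_1^{PS}(\tau;t_0)=q_1(\alpha;t_0)$ for some $\alpha$. Averaging $w$ on each side of this time gives $w_\alpha$, which satisfies (2)–(4) by Jensen's inequality. Conversely, an admissible $w_\alpha$ produces this quantile.

For $w_\alpha$, condition (2) is $\tau\pi\le\alpha\le1-(1-\tau)\pi$, and (3) is (6). The left sides of (3) and (4) are continuous and convex in $\alpha$, because $\alpha f(c/\alpha)$ is convex whenever $f$ is. The admissible levels therefore form a closed interval. Parts (b) and (c) give sharpness. ∎

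## C Proof of Theorem 2: Equivalence of Explanations

Lemma 1(a) shows that statement 1 implies statement 2. Given statement 2, take $L,V$ from Lemma 1(b) and an independent uniform $\xi$. Then $V_tI(\xi<L_t)$ is a random survival function satisfying (7). Lemma 1(c) shows that statement 3 implies statement 1. Lemma 2 provides the scalar frailty.

Assumption 3 weakens as $\theta$ decreases, so the compatible values form an initial interval. If compatible $\theta_n$ increase to $\theta<1$, then $v^{\theta_n}\to v^\theta$ uniformly on $[0,1]$. A subsequential limit of the corresponding chains shows that $\theta$ is compatible. ∎

## D Proof of Theorem 3 and Corollary 2: Landmark Criterion

Return to a general $\gamma$. The ratio $\gamma(z)/z$ decreases strictly on $(0,1]$, from $\gamma'(0+)$ to zero. Let $\zeta$ be its inverse. Put $\psi=1/\zeta$ on $[0,\gamma'(0+))$ and $\psi=\infty$ beyond. The function $\psi$ is convex and lower semicontinuous, since it inverts the increasing concave function $x\mapsto x\gamma(1/x)$ on $[1,\infty)$.

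Let $D\ge0$ be continuous with $D(0)=D(1)=0$. Write $D_u$ for its greatest convex minorant on $[0,u]$, and put
$$
b(u)=\int_0^u\psi\{D_u'(x)\}\,dx.
$$

**Lemma 4 (Counting patients).**

*(a) If $D$ is the profile of a chain on $[0,1]$, then $b\le1$.*

*(b) Suppose $D$ is convex on $[0,c]$ and concave on $[c,1]$. Let $\mathcal R\subset[c,1]$ contain $c$ and $1$, with $D$ affine on each component of $[c,1]\setminus\overline{\mathcal R}$. If $b\le1$ on $\mathcal R$, then $D$ is the profile of a chain on $[0,1]$.*

**Step 1: Necessity.** Let $Z\sim\mu_u$ and $\sigma\ge0$. The function $z\mapsto\{\sigma z-\gamma(z)\}^+$ is convex, nonnegative and zero at the origin, so it is nondecreasing. Stochastic ordering therefore gives
$$
\int_0^u\{\sigma-D_u'(x)\}^+dx
=\max_{0\le y\le u}\{\sigma y-D(y)\}
\le E\{\sigma Z-\gamma(Z)\}^+. \tag{10}
$$

Let $\nu$ be the image of Lebesgue measure on $[0,u]$ under $D_u'$. Let $\nu'$ be the image of $z\,\mu_u(dz)$ under $z\mapsto\gamma(z)/z$. Both are measures on $[0,\infty)$ with mass $u$ and first moment $D(u)$.

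By (10), $\int f\,d\nu\le\int f\,d\nu'$ for every convex piecewise linear $f$. Monotone approximation extends this to $\psi$. Hence
$$
b(u)=\int\psi\,d\nu\le\int\psi\,d\nu'=P(Z>0)\le1.
$$

**Step 2: The convex part.** Assume the conditions of (b). On $[0,c]$ we have $D'\ge0$. Put $N(u)=\int_0^u\psi(D')$, so that $N(c)=b(c)\le1$. For $u\le c$, define
$$
\mu_u=\{1-N(u)\}\varepsilon_0+\int_0^u\psi\{D'(x)\}\,\varepsilon_{\zeta\{D'(x)\}}\,dx, \tag{11}
$$
where $\varepsilon_z$ is the point mass at $z$. Increasing $u$ moves mass upwards from zero. Since $\psi(\sigma)\zeta(\sigma)=1$ and $\psi(\sigma)\gamma\{\zeta(\sigma)\}=\sigma$, this is a chain with profile $D$.

**Step 3: An upper profile for the concave part.** Let $Z\sim\mu_c$. The laws of $Z\vee y$, $0\le y\le1$, indexed by their means, form a chain on $[c,1]$. Its profile $G$ agrees with $D$ at both ends.

For $0<y<1$, the point $Z\vee y$ maximizes $\gamma(z)-\gamma'(y)z$ over $z\in[Z,1]$. Taking expectations shows that $G$ has an upper supporting line at each interior point. Thus $G$ is concave.

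**Step 4: The budgets imply $D\le G$.** Fix $u\in\mathcal R$ with $u>c$. Choose $e\in[0,c]$ to maximize $\{D(u)-D(e)\}/(u-e)$, and call the maximum $\sigma$. It is nonnegative, as the choice $e=0$ shows.

The line through $(u,D(u))$ with slope $\sigma$ lies below $D$ on $[0,c]$ by maximality, and on $[c,u]$ by concavity. It touches $D$ at $e$. Thus $D_u$ equals $D$ on $[0,e]$ and this line on $[e,u]$. Also, $D'\le\sigma$ almost everywhere on $[0,e]$ and $D'\ge\sigma$ almost everywhere on $[e,c]$.

The condition $b(u)\le1$ now says that $\psi(\sigma)<\infty$ and
$$
u-e\le\{1-N(e)\}\zeta(\sigma). \tag{12}
$$

Generate $Z$ from the mixture (11) for $\mu_c$, and let $A$ be the event that it comes from an index $x\le e$. Then
$$
P(A)=N(e),\qquad E(Z;A)=e,\qquad E\{\gamma(Z);A\}=D(e).
$$
Moreover, $Z\ge\zeta(\sigma)$ on $A$ and $Z\le\zeta(\sigma)$ off $A$. By (12), $E\{Z\vee\zeta(\sigma)\}\ge u$. There is therefore a $y\le\zeta(\sigma)$ with $E(Z\vee y)=u$.

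On $A$ we have $Z\vee y=Z$. Off $A$, the value $Z\vee y$ lies in $[0,\zeta(\sigma)]$, where $\gamma(z)\ge\sigma z$. Consequently,
$$
G(u)=E\{\gamma(Z\vee y)\}\ge D(e)+\sigma(u-e)=D(u).
$$

This inequality extends to $\overline{\mathcal R}$ by continuity. It extends to all of $[c,1]$ because $G$ is concave and $D$ is affine on the remaining intervals. Lemma 3 gives a chain on $[c,1]$ with profile $D$ that starts at $\mu_c$. Joining it to (11) proves Lemma 4.

**Step 5: The two budgets.** Representation (7) implies $S_1\ge S_0$. Take $\gamma(v)=v^\theta-v$ and $D(u)=H(u)-u$. Then $\psi(\sigma)=(1+\sigma)^p$, so $b\{S_0(t)\}=B_\theta^+(t)$.

Under the shape in Theorem 3(b), $D$ is convex below $c=S_0(t^*)$ and concave above it. Apply Lemmas 2 and 4 with $\mathcal R=\{S_0(t):t\le t^*\}$. This proves (b) and the forward inequality in (a).

Reflection $z\mapsto1-z$ maps chains to chains, replacing $\gamma$ by $\gamma(1-\cdot)$ and $D$ by $D(1-\cdot)$. With $v=1-z$,
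$$
\frac{\gamma(1-z)}{z}=1-\frac{1-v^\theta}{1-v}.
$$
The reflected $\psi$ therefore equals $\psi_\theta(\sigma)$ at $1-\sigma$. The reflected minorant has slope $1-r_t^-$, so its budget at $1-S_0(t)$ is $B_\theta^-(t)$. The same lemmas prove (c) and the backward inequality in (a).

**Step 6: A binding landmark.** Write $\bar r=r_{t_0}^+$. Where $H$ touches its minorant, their slopes agree almost everywhere. On each remaining interval, $\bar r$ is constant and their increments agree. Hence
$$
\int\bar r^{p-1}dF_1=\int\bar r^p\,dF_0=1,
$$
with integrals over $(t_0,\infty]$. Since $\bar r$ is nonincreasing and $T_1\ge T_0$,
$$
\int\bar r^pw\,dF_1=E\{\bar r(T_1)^p;T_0>t_0\}\le E\{\bar r(T_0)^p;T_0>t_0\}=1.
$$

Strict convexity gives
$$
w^{1-p}\ge p\bar r^{p-1}-(p-1)\bar r^pw,
$$
with equality only at $w=1/\bar r$. The right side integrates to at least one. By (3), the left side integrates to at most one. Equality therefore holds almost everywhere, which proves Corollary 2. ∎

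## E Proof of Theorem 4: General Shapes

**Step 1: The lower bound in (a).** Put $v=(1-m)/(M-m)$, so that $v<Mv<1$. The stated bound is the number $\theta_0\in(0,1)$ with $v^{\theta_0}=Mv$. Define probability measures
$$
Q_0=\frac{MF_0-F_1}{M-1},\qquad Q_1=\frac{F_1-mF_0}{1-m}.
$$
They satisfy
$$
F_0=(1-v)Q_0+vQ_1,\qquad F_1=(1-Mv)Q_0+MvQ_1.
$$
Since $S_1\ge S_0$, the law $Q_1$ is stochastically larger than $Q_0$. Choose $\eta_0\le\eta_1$ with laws $Q_0,Q_1$. Let $V_t$ equal one before $\eta_0$, equal $v$ on $[\eta_0,\eta_1)$, and vanish afterwards. Then (7) holds with $\theta_0$.

**Step 2: Equality in (a).** We use a comparison of experiments in the sense of Blackwell (1953). Assume (7). For a Borel set $B$ of times, let $A$ be the set of $x\in(0,1)$ with $\inf\{t:V_t\le x\}\in B$. Then $F_0(B)=E|A|$, and
$$
F_1(B)=E\int_A\theta x^{\theta-1}dx\le E(|A|^\theta)\le F_0(B)^\theta.
$$
If $r$ takes only the values $m$ and $M$, then $B=\{r=M\}$ has $F_0(B)=v$ and $F_1(B)=Mv$. Hence $\theta\le\theta_0$.

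**Step 3: Necessity in (b).** Take the chain from Lemma 2, and let $v_j$ be the quantile function of $\mu_{S_0(s_j)}$. For either function $v$ in the statement, let $z$ be the quantile function of the member with mean $\int v$. Then $v_j\le z\le v_{j-1}$ and $\int z^\theta=H(\int v)$. The cases $y=0,1$ give equality, so assume $0<y<1$.

In the first case, $v$ maximizes $x^\theta-\theta y^{\theta-1}x$ over $x\in[v_j,v_{j-1}]$ at each point. Integrating gives $\int z^\theta\le\int v^\theta$.

In the second case, $v\le z\le z(y)$ on $(0,y]$ and $v\ge z\ge z(y)$ on $(y,1)$. If $z(y)=0$, equality of the integrals forces $v=z$ almost everywhere. Otherwise, concavity gives
$$
v^\theta-z^\theta\le\theta z(y)^{\theta-1}(v-z).
$$
Integrating gives $\int v^\theta\le\int z^\theta$.

**Step 4: Sufficiency in (b).** For each $j$, the stated quantile functions, indexed by their means, form a chain from $v_j$ to $v_{j-1}$. The function $H(u)-u$ is concave and below its profile in the first case, and convex and above it in the second. Apply Lemma 3 on each interval, join the resulting chains, and use Lemma 2. ∎
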